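# Real entangled polynomial codes with unit-circle conditioning, and the limits of matrix embeddings in row-split schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled polynomial codes compute a product $A^TB$ on $n$ workers, $s$ of which may straggle. When the matrices are cut into $p$ block-rows and into $k_A$ and $k_B$ block-columns, the recovery threshold is $pk_Ak_B+p-1$. With real evaluation points, however, the condition number is exponential in the threshold. Ramamoorthy and Tang used rotation matrix embeddings to make it polynomial in $n$ for fixed $s$, at the larger threshold $2pk_Ak_B-1$. We remove this loss. We give a real code with scalar coefficients, threshold $pk_Ak_B+p-1$ and worst-case condition number $O(n^{s-1/2})$ for $s\ge1$.

We then prove converses for *row-split schemes*. These are the real, linearly decoded schemes in which each worker sees $A$ only through a row sketch of relative size $1/p$ and returns a $1/(k_Ak_B)$ fraction of the output size. They allow noncommuting embeddings of any size. In this class our threshold is optimal for $s\ge1$. For $p,s\ge2$, every scheme attaining it is a direct sum of copies of one real Reed–Solomon code, up to a change of basis at each worker. For fixed $s$, such a scheme has condition number $\Omega(n^{s-1/2})$ and root-mean-square noise gain $\Omega(n^{s-3/2})$. Both are exponential in $n$ when $s$ is a fixed fraction of $n$.

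## I. Introduction

A matrix product that is too large for one machine is usually divided among many workers. The job then finishes only when the slowest of them does. Coded computation removes the dependence on these stragglers by assigning redundant tasks [2]. The master node sends each worker linear combinations of blocks of the inputs, and decodes once enough results have arrived. The number of results that always suffices is called the threshold.

Over the reals, a small threshold is useful only if decoding tolerates round-off error. Many schemes decode by polynomial interpolation, and real Vandermonde matrices are exponentially ill-conditioned [6]. Roots of unity behave much better, but complex arithmetic is more expensive. Ramamoorthy and Tang [1] resolved this conflict by evaluating the encoding polynomials at real matrices whose eigenvalues are roots of unity.

Their method preserves the threshold when the inputs are cut into block-columns only. When the inputs are also cut into $p$ block-rows, it needs $2pk_Ak_B-1$ results, compared with $pk_Ak_B+p-1$ for the entangled polynomial code [4]. Its condition number also deteriorates quickly with the number of stragglers, and [1] closes by asking for schemes that avoid this. It is natural to try larger embedding matrices, or matrices that do not commute.

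In this work we examine both limitations. The loss in threshold turns out to be unnecessary: a real code with scalar coefficients has the entangled threshold and exactly the conditioning of roots of unity. The deterioration, on the other hand, is unavoidable for row-split schemes (Definition 1) with $p\ge2$ at this threshold. With two or more stragglers, every embedding in this class collapses to a scalar Reed–Solomon code. For a fixed number of stragglers, none improves on our condition number by more than a constant factor.

Section II defines the model, and Section III reviews earlier work and lists our contributions. Section IV gives the construction. Section V classifies the schemes of optimal threshold, and Section VI bounds their numerical error. Section VII compares parameters and Section VIII concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

The master node holds $A\in\mathbb R^{t\times r}$ and $B\in\mathbb R^{t\times w}$, and wants $z=\mathrm{vec}(A^TB)$. We assume that $p\mid t$, $k_A\mid r$ and $k_B\mid w$, and put
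$$K=k_Ak_B,\qquad \ell=t/p,\qquad L=rw/K,\qquad \tau^*=pK+p-1 .$$
Workers are indexed by $[n]=\{0,\dots,n-1\}$. The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Definition 1** (*Row-split scheme*). A row-split scheme consists of matrices $E_i\in\mathbb R^{\ell\times t}$ and real bilinear maps $\Phi_i$, for $i\in[n]$. Worker $i$ returns
$$c_i=\Phi_i(E_iA,\,B)\in\mathbb R^L .$$
A *decoder* is a family of matrices $D_i\in\mathbb R^{KL\times L}$ such that $\sum_iD_ic_i=z$ for all $A$ and $B$. The scheme has *threshold* $\tau$ if every set of $\tau$ workers supports a decoder. We then write $s=n-\tau$.

The definition does not limit the worker's access to $B$ or its running time. In particular, let $A_j$ and $B_j$ be the block-columns of the inputs. The definition covers every scheme in which worker $i$ returns $\hat A_i^T\hat B_i$, where
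$$\hat A_i=\sum_jX_{ij}E_iA_j,\qquad \hat B_i=\sum_jY_{ij}B_j ,$$
and $X_{ij}\in\mathbb R^{\ell\times\ell}$, $Y_{ij}\in\mathbb R^{\ell\times t}$ are arbitrary. Polynomial codes [3], entangled polynomial codes [4], MatDot codes [5] and the scheme of [1, Section V] have this form. Embeddings that act on the columns of $E_iA$ and $B$, as in [1, Section IV], are also allowed.

We use two measures of stability. The first is the one used in [1].

**Definition 2** (*Worst-case condition number*). Suppose that $c_i=G_i^T\mathbf m$, where $\mathbf m$ is a vector of $\tau L$ bilinear forms in $(A,B)$ and $G_i$ is a $\tau L\times L$ matrix. Both may be complex. For a set $\mathcal I$ of $\tau$ workers, the *recovery matrix* is $G_{\mathcal I}=[G_i]_{i\in\mathcal I}$. We put
$$\kappa=\max_{\mathcal I}\|G_{\mathcal I}\|\,\|G_{\mathcal I}^{-1}\| ,$$
with $\kappa=\infty$ if some $G_{\mathcal I}$ is singular.

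Our lower bounds hold for every choice of $\mathbf m$. However, most entries of $\mathbf m$ may be interference terms that the master discards, so a large $\kappa$ need not imply a large error in $A^TB$. The second measure concerns $A^TB$ alone. For a positive semidefinite matrix $N$, write $\|D\|_N^2=\operatorname{tr}(DND^T)$.

**Definition 3** (*Noise gain*). Let $A$ and $B$ have independent standard Gaussian entries, so that $\mathbb E\|z\|^2=KLt$. Let $\Sigma_i=\mathbb E\,c_ic_i^T$ and $N_i=(\operatorname{tr}\Sigma_i/L)I_L$. The noise gain $\eta$ is defined by
$$\eta^2=\max_{|\mathcal I|=\tau}\ \min_{D}\ \frac1{KLt}\sum_{i\in\mathcal I}\|D_i\|_{N_i}^2 ,$$
where $D$ ranges over the decoders supported on $\mathcal I$.

Suppose that each result is corrupted by independent white noise at a common signal-to-noise ratio (SNR). Then the normalized mean-squared error for the worst set of stragglers is $\eta^2/\mathrm{SNR}$.

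## III. Background, Related Work and Summary of Contributions

Polynomial codes [3] treat the case $p=1$, and MatDot codes [5] the case $K=1$. Entangled polynomial codes [4] attain $\tau^*$ in general. In [4] this threshold is shown to be optimal among codes with scalar coefficients when $k_A=1$ or $k_B=1$. That paper also obtains smaller thresholds for large parameters from fast matrix multiplication. Those codes are not row-split schemes, and our converses do not apply to them.

Fahim and Cadambe [7] replaced monomials by Chebyshev polynomials and used orthogonality to extract the product. They obtained a condition number of $O(n^{2s})$, but their threshold exceeds $\tau^*$ when $p,K\ge2$. The rotation embedding [1] has condition number $O(n^{s+5.5})$ and threshold $2pK-1$. The convolutional and random codes of [8], [9] are for $p=1$. Makkonen and Hollanti [10] use a related complexification for secure multiplication, with either an inner or an outer partition.

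The conditioning of Vandermonde matrices at roots of unity is well understood. The bound of [1] was improved to $O(n^{s+2})$ in [10]. Barnett [11] proved exponential lower bounds for contiguous Fourier submatrices, and Shah and Urschel [12] found the exact rate for square ones. These results concern given matrices. They do not exclude a better code, a better basis or a larger embedding.

Our classification is closest to a theorem of Mirandola and Zémor [13]. Apart from boundary cases, they show that two scalar MDS codes whose coordinatewise product has the least possible dimension are Reed–Solomon codes. We need a version for array codes. We must also derive the MDS property, since the model does not assume it.

**Table I.** Schemes with real worker arithmetic and storage fractions $1/(pk_A)$ and $1/(pk_B)$, for fixed $s\ge2$.

| Code | Threshold | Condition number |
|---|---|---|
| Entangled polynomial, real points [4] | $pK+p-1$ | $e^{\Omega(\tau)}$ |
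| Chebyshev [7] | $(2p-1)(2K-k_A-k_B+1)$ | $O(n^{2s})$ |
| Rotation embedding [1] | $2pK-1$ | that of roots of unity |
| Theorem 1 | $pK+p-1$ | that of roots of unity, $O(n^{s-1/2})$ |
| Any row-split scheme with $p\ge2$ | at least $pK+p-1$ | $\Omega(n^{s-1/2})$ at equality |

### A. Summary of contributions

- We construct a real code with threshold $\tau^*$ whose recovery matrices have the singular values of Vandermonde matrices at roots of unity (Theorem 1). It needs $p(K-1)$ fewer results than [1, Section V], with the same storage and worker cost. It uses no embedding, and its decoder is real.
- We prove that every row-split scheme with $s\ge1$ has threshold at least $\tau^*$ (Theorem 2). For $p,s\ge2$, equality forces both the sketches and the results to be real Reed–Solomon encodings (Theorem 3).
- For these optimal schemes we bound $\kappa$ and $\eta$ from below, independently of the size of the embedding (Theorems 4 and 5). For $2\le s\le n/4$, our code has the least possible $\kappa$ up to a factor $e^{O(s)}$. For $s=2$ the factor is at most $\sqrt2+o(1)$.

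## IV. A Real Scheme with the Entangled Threshold

The product polynomial of the entangled code can be written with exponents from $-(p-1)$ to $pK-1$. A rotation matrix has two conjugate eigenvalues, so the scheme of [1] produces this interval together with its mirror image. Their union has $2pK-1$ elements. We center every set of exponents at zero, so that the interval and its mirror image coincide. The encoding can then be written in sines and cosines. Symmetric sets of frequencies are a classical way to obtain real codes [14]. The point here is that centering preserves the interference alignment of [4].

**Definition 4** (*Centered trigonometric vector*). Let $\Omega_k=\{-\frac{k-1}2,-\frac{k-3}2,\dots,\frac{k-1}2\}$. The vector $v_k(\theta)\in\mathbb R^k$ has the entries $\sqrt2\cos\nu\theta$ and $\sqrt2\sin\nu\theta$ for each positive $\nu\in\Omega_k$, together with the entry $1$ if $k$ is odd.

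With $\mathrm i=\sqrt{-1}$, there is a constant unitary matrix $Q_k$ such that
$$v_k(\theta)=Q_k\,(e^{\mathrm i\nu\theta})_{\nu\in\Omega_k}. \tag{1}$$
In particular, $\|v_k(\theta)\|^2=k$.

### A. Matrix splitting and encoding

Cut $A$ into blocks $A_{u,j}$ with $u\in[p]$ and $j\in[k_A]$. Cut $B$ into blocks $B_{u,j'}$ with $u\in[p]$ and $j'\in[k_B]$. The blocks of $A^TB$ are $C_{j,j'}=\sum_uA_{u,j}^TB_{u,j'}$. Define
$$\hat A(\theta)=\sum_{u,j}v_p(\theta)_u\,v_{k_A}(p\theta)_j\,A_{u,j},\qquad
\hat B(\theta)=\sum_{u,j'}v_p(\theta)_u\,v_{k_B}(pk_A\theta)_{j'}\,B_{u,j'},$$
and $H(\theta)=\hat A(\theta)^T\hat B(\theta)$. Put $\theta_i=2\pi i/n$. Worker $i$ stores $\hat A(\theta_i)$ and $\hat B(\theta_i)$, and returns $H(\theta_i)$. This is a row-split scheme with $E_i=v_p(\theta_i)^T\otimes I_\ell$.

**Example 1.** Let $p=k_A=k_B=2$. Then
$$v_2(\theta)v_2(\theta)^T=I+\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{bmatrix}.$$
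The identity term produces the four blocks $C_{j,j'}$. Their multipliers are the products of $\sqrt2(\cos\theta,\sin\theta)$ with $\sqrt2(\cos2\theta,\sin2\theta)$, which have frequencies $\pm1,\pm3$. The second term shifts these by $\pm1$, so the interference lies at $0,\pm2,\pm4$. Hence nine results suffice. The schemes of [1] and [7] both need fifteen.

**Theorem 1.** Let $p,k_A,k_B,s\ge1$ and $n=\tau^*+s$. The scheme above has threshold $\tau^*$. Its recovery matrix for a set $\mathcal I$ has, up to multiplicity, the singular values of the square Vandermonde matrix with parameters $e^{\mathrm i\theta_i}$, $i\in\mathcal I$. Furthermore,
$$\kappa\le\sqrt{sn}\,\frac{n^{s-1}}{(s-1)!},\qquad \eta\le1+s\,\frac{n^{s-1}}{(s-1)!}.$$

*Proof.* Write $\tau=\tau^*$ and $g(\theta)=v_{k_A}(p\theta)\otimes v_{k_B}(pk_A\theta)$. Then
$$H(\theta)=\sum_{j,j'}g_{j,j'}(\theta)\sum_{u,u'}v_p(\theta)_u\,v_p(\theta)_{u'}\,A_{u,j}^TB_{u',j'}.$$
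Each element of $\Omega_K$ occurs exactly once in $\Omega_{k_A}+k_A\Omega_{k_B}$. By (1), the functions $g_{j,j'}$ therefore have frequencies in $p\Omega_K$ and are orthonormal for the measure $d\theta/2\pi$ on $[0,2\pi]$. Also by (1), the matrix $v_p(\theta)v_p(\theta)^T-I$ has only integer frequencies $d$ with $1\le|d|\le p-1$. A product of two entries of $g$ has all its frequencies in $p\mathbb Z$. It follows that
$$C_{j,j'}=\frac1{2\pi}\int_0^{2\pi}g_{j,j'}(\theta)H(\theta)\,d\theta. \tag{2}$$

The frequencies of $H$ lie in $\Omega_\tau$, because $p(K-1)/2+p-1=(\tau-1)/2$. Thus each entry of $H$ is a real linear combination of the entries of $v_\tau$. We take the coefficients as the unknowns. Omitting a Kronecker factor $I_L$, the recovery matrix is $G_{\mathcal I}=[v_\tau(\theta_i)]_{i\in\mathcal I}$. By (1), this is the stated Vandermonde matrix multiplied by $Q_\tau$ on the left and by a diagonal unitary matrix on the right. So any $\tau$ results determine $H$, and (2) gives $A^TB$.

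The bounds follow from a standard Lagrange estimate (compare [10], [12]). Let $\mathcal S=[n]\setminus\mathcal I$ and $\zeta_i=e^{\mathrm i\theta_i}$. For $u\in\mathcal S$, write $v_\tau(\theta_u)=\sum_{i\in\mathcal I}\Lambda_{iu}v_\tau(\theta_i)$. Since $\prod_{j\ne i}|\zeta_i-\zeta_j|=n$ for every $i$, we have
$$|\Lambda_{iu}|=\prod_{j\in\mathcal I\setminus\{i\}}\frac{|\zeta_u-\zeta_j|}{|\zeta_i-\zeta_j|}=\prod_{j\in\mathcal S\setminus\{u\}}\frac{|\zeta_i-\zeta_j|}{|\zeta_u-\zeta_j|}\le\lambda:=\frac{n^{s-1}}{(s-1)!}.$$
The inequality holds because the $k$-th nearest other root is at distance at least $2k/n$ from $\zeta_u$.

Next, $\sum_{i\in[n]}v_\tau(\theta_i)v_\tau(\theta_i)^T=nI$. This gives $\|G_{\mathcal I}\|^2\le n$ and $nG_{\mathcal I}^{-1}G_{\mathcal I}^{-T}=I+\Lambda\Lambda^T$. Hence $\kappa^2\le1+s\tau\lambda^2\le sn\lambda^2$.

Finally, the integrand in (2) has integer frequencies of absolute value less than $n$. The integral therefore equals the average over the points $\theta_i$. After the missing values are interpolated, $H(\theta_i)$ receives the coefficient vector
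$$d_i=\frac1n\Big(g(\theta_i)+\sum_{u\in\mathcal S}\Lambda_{iu}\,g(\theta_u)\Big),\qquad \|d_i\|\le\frac{\sqrt K(1+s\lambda)}n .$$
Every entry of $H(\theta_i)$ has variance $\ell\cdot pk_A\cdot pk_B=tpK$. Thus $\eta^2\le\max_{\mathcal I}p\sum_{i\in\mathcal I}\|d_i\|^2\le(1+s\lambda)^2$. ∎

**Complexity Analysis.** Encoding takes $O((r+w)tn)$ operations. Each worker performs one real matrix product, at cost $O(rtw/(pK))$. The master computes the vectors $d_i$ from one real system of order $\tau$ and then combines the results, at total cost $O(\tau^3+\tau rw)$.

**Remark 1.** For $p=1$, Theorem 1 matches the threshold and conditioning of the rotation schemes in [1, Section IV], without subdividing the blocks. It also places no parity condition on $n$.

## V. The Structure of Schemes with Optimal Threshold

An *array code* is a subspace $\mathcal X\subseteq(\mathbb R^d)^n$. It is *MDS of dimension $k$* if its projection onto any $k$ of the $n$ coordinates is bijective. We write $\mathcal X_J$ for the subcode that vanishes on $J\subseteq[n]$, and $\mathcal X|_i$ for the projection onto coordinate $i$. The product of two words is $y*u=(y_i\otimes u_i)_{i\in[n]}$.

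A row-split scheme defines three array codes.

- The *sketch code* is $\mathcal U=\{(E_ia)_i:a\in\mathbb R^t\}$.
- The code $\mathcal Y$ consists of the words $y\in(\mathbb R^L)^n$ such that $\sum_iy_i^Tc_i=\pi(y)^Tz$ identically, for a (necessarily unique) vector $\pi(y)\in\mathbb R^{KL}$.
- The *relation code* is $\mathcal R=\ker\pi$.

Define linear maps $\Psi_i:\mathbb R^L\otimes\mathbb R^\ell\to\mathbb R^{KL}\otimes\mathbb R^t$ by
$$\langle e_{(j,j')}\otimes b,\ \Psi_i(y\otimes u)\rangle=y^T\Phi_i(ue_j^T,\ be_{j'}^T),\qquad j\in[r],\ j'\in[w],\ b\in\mathbb R^t .$$
Let $\Psi$ apply $\Psi_i$ to coordinate $i$ of a word and add the results. Substituting $A=ae_j^T$ and $B=be_{j'}^T$ into the definition of $\mathcal Y$ gives
$$\Psi\big(y*(E_ia)_i\big)=\pi(y)\otimes a\qquad(y\in\mathcal Y,\ a\in\mathbb R^t). \tag{3}$$
In particular, $\mathcal Z=\ker\Psi$ contains every product of a word of $\mathcal R$ with a word of $\mathcal U$.

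**Theorem 2.** A row-split scheme with threshold $\tau<n$ has $\tau\ge pK+p-1$. This holds even if $p=t/\ell$ is not an integer.

*Proof.* Fix a set $J$ of $s-1$ workers, and order the other $\tau+1$ workers arbitrarily. All sums below range over these $\tau+1$ workers. Let $P(i)$ be the set of those that precede $i$, and put
$$Y_i=\mathcal Y_J|_i,\qquad L_i=\dim Y_i,\qquad \ell_i=\dim\big(\mathcal U_{P(i)}|_i\big)\le\ell .$$
By (3), any $\tau$ of the sketches $E_ia$ determine $a$. Hence $\sum_i\ell_i=t$, and $\ell_i=0$ for the last worker.

We claim that $\mathcal R_J|_i=Y_i$. Given $y\in\mathcal Y_J$, the threshold property provides $y'\in\mathcal Y_{J\cup\{i\}}$ with $\pi(y')=\pi(y)$. Then $y-y'$ lies in $\mathcal R_J$ and agrees with $y$ at $i$.

By (3), $\Psi$ maps $\bigoplus_iY_i\otimes\mathbb R^\ell$ onto a space of dimension $KLt$. The kernel $\mathcal Z'$ of this restriction thus has dimension $\ell\sum_iL_i-KLt$. It contains the products of $\mathcal R_J$ with $\mathcal U$, so
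$$\mathcal Z'_{P(i)}|_i\supseteq Y_i\otimes\mathcal U_{P(i)}|_i. \tag{4}$$
The dimensions of the left sides add up to $\dim\mathcal Z'$. Therefore
$$KLt\le\sum_iL_i(\ell-\ell_i)\le L\sum_i(\ell-\ell_i)=L\big((\tau+1)\ell-t\big). \tag{5}$$
Dividing by $L\ell$ completes the proof. ∎

To describe the case of equality we need an array version of [13, Theorem 4.2]. Its proof appears in Appendix A. Noncommutativity disappears there because $X\otimes I=I\otimes X'$ forces $X$ and $X'$ to be scalar.

**Lemma 1.** Let $s,p\ge2$ and $n\ge s+p+1$. Let $\mathcal R\subseteq(\mathbb R^L)^n$ and $\mathcal U\subseteq(\mathbb R^\ell)^n$ be MDS array codes of dimensions $s$ and $p$. Suppose that no nonzero word in the span of their products vanishes on $s+p-1$ coordinates. Then there are distinct real numbers $x_i$ and invertible matrices $\Gamma_i,\Delta_i$ such that
$$\mathcal R=\{(\Gamma_iq(x_i))_i:q\in\mathbb R[x]^L,\ \deg q<s\},\qquad
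\mathcal U=\{(\Delta_iq(x_i))_i:q\in\mathbb R[x]^\ell,\ \deg q<p\}. \tag{6}$$

**Theorem 3.** Let $p,s\ge2$. The relation code and the sketch code of every row-split scheme with threshold $\tau^*$ have the form (6). Consequently, up to an invertible matrix at each worker, $c_i$ is the value at $x_i$ of a vector polynomial of degree less than $\tau^*$. The $\tau^*L$ coefficients of this polynomial are linearly independent bilinear forms.

*Proof.* Equality holds in (4) and (5) for every $J$ and every ordering. Any worker outside $J$ can be placed last, so $L_i=L$ for all of them, and $\mathcal Z'=\mathcal Z_J$. Thus, whenever $J$, $J'$ and $\{i\}$ are disjoint and $|J|=s-1$,
$$\mathcal R_J|_i=\mathbb R^L,\qquad \mathcal Z_{J\cup J'}|_i=\mathbb R^L\otimes\mathcal U_{J'}|_i. \tag{7}$$
We verify the hypotheses of Lemma 1.

*The sketch code is MDS.* Let $J'$ and $J''$ avoid $i$, have the same size $k\le\tau^*$, and differ in one element. Since $s\ge2$, both lie in a set of size $k+s-1$ that avoids $i$. Then (7) gives $\mathcal U_{J'}|_i=\mathcal U_{J''}|_i$. This space therefore depends only on $i$ and $k$, and we call it $U_{i,k}$.

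We have $U_{i,\tau^*}=0$. Let $k$ be the largest index for which some $U_{i,k}$ is nonzero. A word of $\mathcal U$ with $k+1$ zero coordinates is then zero. So for $|J'|=k$ and $i\notin J'$, the projection $\mathcal U_{J'}\to U_{i,k}$ is bijective. Any two workers avoid a common $J'$, so all the spaces $U_{i,k}$ have the same dimension $\ell'>0$.

Let $\mathcal U'=\sum_{|J'|=k}\mathcal U_{J'}$ and $t'=\dim\mathcal U'$. Then $\mathcal U'|_i=U_{i,k}$. For a set $X$ of $k+1$ workers, the spaces $\mathcal U_{X\setminus\{i\}}$ with $i\in X$ are independent. Hence $t'\ge(k+1)\ell'$.

Now restrict the columns of $A$ and $B$ to the preimage of $\mathcal U'$ in $\mathbb R^t$, and express them in an orthonormal basis of it. This gives a row-split scheme with $t'$ rows, sketches of $\ell'$ rows, and the same $K$, $L$ and threshold. By Theorem 2,
$$(K+1)p=\tau^*+1\ge(K+1)\,t'/\ell'\ge(K+1)(k+1).$$
Hence no nonzero word of $\mathcal U$ has $p$ zero coordinates. Since $\dim\mathcal U=p\ell$, the code $\mathcal U$ is MDS of dimension $p$.

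*The products have few zeros.* Taking $|J'|=p$ in (7) shows that no nonzero word of $\mathcal Z$ has $s+p-1$ zero coordinates.

*The relation code is MDS.* By the first part of (7), the projection of $\mathcal R$ onto any $s$ coordinates is surjective. Suppose that $y\in\mathcal R$ vanishes on $s$ coordinates and that $y_i\ne0$. Choose $u\in\mathcal U$ that vanishes on $p-1$ other coordinates and has $u_i\ne0$. Then $y*u$ contradicts the previous paragraph. So the projection is also injective.

Finally, $n=pK+p+s-1\ge s+p+1$, and Lemma 1 gives (6). The vectors $(c_i)_i$ span $\mathcal R^\perp$. The last assertions follow because the dual of a Reed–Solomon code is a generalized Reed–Solomon code with the same points. ∎

**Remark 2.** The hypothesis $p\ge2$ is needed. For $p=1$, any MDS array code of dimension $K$, applied to $z$, defines a row-split scheme with threshold $\tau^*$.

## VI. Lower Bounds on the Numerical Error

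Theorem 3 leaves considerable freedom. The designer may choose the points $x_i$, the matrices $\Gamma_i$, the unknowns $\mathbf m$, and the way in which $A^TB$ is placed among the coefficients. Such choices matter: they are all that distinguishes Theorem 1 from the exponentially ill-conditioned entangled code. The next two theorems hold for all of them.

**Theorem 4.** Consider a row-split scheme with $p\ge2$ and threshold $\tau^*$. If $2\le s\le n/4$, then
$$\kappa\ge\frac{\sqrt n}2\Big(\frac n{4s}\Big)^{s-1}.$$
If $s=2$, then for every $n$,
$$\kappa^2\ge\frac n{2\sin^2(\pi/n)}-1 .$$

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Every row-split scheme with $p\ge2$, threshold $\tau^*$ and $2\le s\le cn$ has
$$\eta\ge\Big(\frac{cn}s\Big)^{s-3/2}.$$

The proofs appear in Appendices B and C. The idea of the second is as follows. If the noise gain is small, then a decoder that avoids a cluster of workers also nearly avoids their neighbors. We blend many such decoders with rational weights, and obtain coefficients that are small almost everywhere. The blend decodes correctly up to an error of low rank, which is impossible with such small coefficients.

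**Corollary 1.** Among row-split schemes with $p\ge2$ and threshold $\tau^*$, the following hold as $n\to\infty$, uniformly in $p,k_A,k_B,t,r,w$.

1. For fixed $s\ge2$, the least possible $\kappa$ is $\Theta(n^{s-1/2})$. The least possible $\eta$ lies between $\Omega(n^{s-3/2})$ and $O(n^{s-1})$.
2. If $s/n$ tends to a limit in $(0,1)$, then the least possible $\kappa$ and $\eta$ are both $e^{\Theta(n)}$.

*Proof.* Part 1 combines Theorems 1, 4 and 5. In part 2, the upper bounds follow from $n^{s-1}/(s-1)!\le e^n$. For the lower bounds, discarding workers preserves the threshold and does not increase $\kappa$ or $\eta$. Keep $\tau^*+s'$ workers, where $s'=\min(s,\lfloor c'\tau^*\rfloor)$ and $c'=\min(c,1/4)/e$. Then $s'=\Omega(n)$, and Theorems 4 and 5 give $\kappa,\eta\ge e^{s'-3/2}$. ∎

## VII. Comparisons

For $s=2$ the condition number of our code has a closed form. Suppose that the two stragglers are $d$ positions apart. The Gram matrix of their vectors $v_\tau(\theta_u)$ has eigenvalues $n-2\pm2\cos(\pi d/n)$. Hence $G_{\mathcal I}G_{\mathcal I}^T$ has the two eigenvalues $2\mp2\cos(\pi d/n)$, and its other eigenvalues equal $n$. For $n\ge5$ this gives
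$$\kappa=\frac{\sqrt n}{2\sin(\pi/2n)} ,$$
which is $\sqrt2+o(1)$ times the bound of Theorem 4.

The same formula applies to the scheme of [1], with its own value of $n$. It agrees with the values 22 and 55 reported there for $n=17$ and $n=31$. Table II evaluates these formulas; it does not report experiments.

**Table II.** Threshold and worst-case condition number with two stragglers ($n=\tau+2$).

| $(p,k_A,k_B)$ | $\tau$ in [7] | $\tau$ in [1] | $\kappa$ in [1] | $\tau^*$ | $\kappa$ in Theorem 1 | Lower bound at $\tau^*$ |
|---|---|---|---|---|---|---|
| $(2,2,2)$ | 15 | 15 | 22.3 | 9 | 11.7 | 8.2 |
| $(3,3,3)$ | 65 | 53 | 129.9 | 29 | 55.0 | 38.9 |
| $(4,4,4)$ | 175 | 127 | 466.4 | 67 | 182.5 | 129.0 |

The threshold of [7] equals $(2p-1)\big(K+(k_A-1)(k_B-1)\big)$. Our threshold is therefore strictly smaller than those of both [1] and [7] whenever $p,K\ge2$.

## VIII. Conclusions and Future Work

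We have shown that the conditioning of roots of unity is available in real arithmetic at the threshold of the entangled polynomial code. Among row-split schemes this threshold is optimal. When $p,s\ge2$, every embedding that attains it reduces to a scalar Reed–Solomon code. This determines the best condition number up to a constant factor for fixed $s$. It also answers the question of [1] about many stragglers negatively, for this class at this threshold.

Our error bounds do not cover $p=1$, thresholds above $\tau^*$, biased or nonlinear decoders, or storage that is not derived from a row sketch. It would be useful to know how much of Theorem 3 survives slightly above $\tau^*$. For fixed $s$, our bounds on the noise gain differ by a factor $\sqrt n$. The constant in Theorem 5 is also very small, so that theorem is of asymptotic interest only.

## Appendix

Given points $x_i$, we write $\omega_J(x)=\prod_{v\in J}(x-x_v)$. We abbreviate $J\cup\{a\}$ to $J+a$.

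### A. Proof of Lemma 1

For $|J|=s-1$ and $i,j\notin J$, let $\alpha^J_{ij}$ be the invertible matrix with $y_i=\alpha_{ij}^Jy_j$ for all $y\in\mathcal R_J$. For $|J'|=p-1$, define $\beta_{ij}^{J'}$ from $\mathcal U_{J'}$ in the same way.

*Step 1: scalar cross-ratios.* Let $J$ and $J'$ be disjoint and avoid $i,j$. For each $\xi\in\mathbb R^L\otimes\mathbb R^\ell$, the span of the products contains a word that vanishes on $J\cup J'$, equals $\xi$ at $j$, and equals $(\alpha^J_{ij}\otimes\beta^{J'}_{ij})\xi$ at $i$. By hypothesis, the first two properties determine this word. So $\alpha^J_{ij}\otimes\beta^{J'}_{ij}$ depends on $J$ and $J'$ only through their union.

Fix four distinct indices $a,b,i,j$. Let $F$ and $F'$ be disjoint sets of sizes $s-2$ and $p-2$ that avoid them. Then
$$\alpha_{ij}^{F+a}\otimes\beta_{ij}^{F'+b}=\alpha_{ij}^{F+b}\otimes\beta_{ij}^{F'+a}.$$
This says that $X\otimes I=I\otimes X'$, where $X=(\alpha_{ij}^{F+b})^{-1}\alpha_{ij}^{F+a}$ and $X'=(\beta_{ij}^{F'+b})^{-1}\beta_{ij}^{F'+a}$. Hence there is a real number $\chi$ such that
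$$\alpha_{ij}^{F+a}=\chi\,\alpha_{ij}^{F+b},\qquad \beta_{ij}^{F'+a}=\chi\,\beta_{ij}^{F'+b}. \tag{8}$$
Either of $F$ and $F'$ determines $\chi$. Since $n-4\ge(s-1)+(p-2)$, two choices of $F$ that differ in one element are disjoint from a common $F'$. Therefore $\chi=\chi(a,b;i,j)$ depends on neither set.

*Step 2: local coordinates.* Fix a set $F$ of size $s-2$. Outside $F$, the code $\mathcal R_F$ is MDS of dimension two. Choose distinct $a,b,j\notin F$. After changes of basis in the coordinates, its words satisfy $y_i=y_a+X_iy_b$ for all $i\notin F\cup\{a,b\}$, with $X_j=I$. Such changes do not affect $\chi$, and (8) gives $X_i=\chi(a,b;i,j)I$ for $i\ne j$.

So $\mathcal R_F$ consists of $L$ copies of a scalar MDS code of dimension two. Up to scaling of the coordinates, such a code evaluates affine polynomials at distinct real points. With these points, every quadruple outside $F$ satisfies
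$$\chi(a,b;i,j)=\frac{(x_i-x_a)(x_j-x_b)}{(x_j-x_a)(x_i-x_b)}. \tag{9}$$
As $n\ge s+3$, any five indices avoid some $F$. Thus on any five indices, $\chi$ is the cross-ratio of five distinct real points.

*Step 3: global coordinates.* Fix distinct points $x_0,x_1,x_2$ of the real projective line. Define each other $x_i$ by requiring (9) on $\{0,1,2,i\}$. Call a quadruple *good* if its points are distinct and satisfy (9).

Three points fix a projective coordinate. By Step 2, if two quadruples in a five-element set are good, then all its quadruples are good. Now take a quadruple with $k<3$ members of $\{0,1,2\}$, and add a missing member. The resulting set contains two quadruples with $k+1$ such members. By downward induction on $k$, every quadruple is good. A real Möbius transformation then makes all the $x_i$ finite.

*Step 4: the bases.* By (8) and (9), the matrix $\gamma_{ij}=\alpha_{ij}^J\,\omega_J(x_j)/\omega_J(x_i)$ is unchanged when one element of $J$ is replaced. So it does not depend on $J$. Choosing $J$ to avoid $i,j,k$ shows that $\gamma_{ij}\gamma_{jk}=\gamma_{ik}$. With $\Gamma_i=\gamma_{i0}$ we obtain
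$$\mathcal R_J=\{(\omega_J(x_i)\Gamma_i\xi)_i:\xi\in\mathbb R^L\}.$$
The polynomials $\omega_J$ span the polynomials of degree less than $s$, and $\dim\mathcal R=sL$. This proves (6) for $\mathcal R$. The same argument with $\beta$ in place of $\alpha$ proves it for $\mathcal U$. ∎

### B. Proof of Theorem 4

We may assume that $\kappa<\infty$ and that $x_0<\dots<x_{n-1}$. Indices are taken modulo $n$.

The kernel of $[G_0\ \cdots\ G_{n-1}]$ has dimension at least $sL$ and lies in the complex span of $\mathcal R$. It therefore equals that span. Fix $\xi\ne0$ in $\mathbb R^L$. For $|J|=s-1$, Theorem 3 shows that the vectors $y_i=\omega_J(x_i)\Gamma_i\xi$ satisfy $\sum_iG_iy_i=0$.

Let $u\notin J$ and $\mathcal I=[n]\setminus(J+u)$. Then $\|(y_i)_{i\in\mathcal I}\|\le\|G_{\mathcal I}^{-1}\|\,\|G_u\|\,\|y_u\|$. Also $\|G_i\|\le\|G_{\mathcal I}\|$ for $i\in\mathcal I$. With $\mu_i=\|G_i\|^2\|\Gamma_i\xi\|^2>0$, we get
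$$\kappa^2\ge\sum_{i\ne u}\frac{\mu_i\,\omega_J(x_i)^2}{\mu_u\,\omega_J(x_u)^2}.$$

Let $O$ consist of the first $s-1$ terms of $1,-1,2,-2,\dots$, and take $J=\{u+v:v\in O\}$. Let $\delta_a$ be the geometric mean of $|x_{u+a}-x_u|$ over $u\in[n]$. Average the last inequality over $u$, and apply the arithmetic–geometric mean inequality for each difference $a=i-u$. The weights cancel, which leaves
$$\kappa^2\ge\sum_{a=1}^{n-1}\ \prod_{v\in O}\frac{\delta_{a-v}^2}{\delta_v^2}. \tag{10}$$

We estimate these ratios by averaging Ptolemy's identity over cyclic shifts. This device is not new; we recall it from Ogranovich's work on ratios of Plücker coordinates. Let $1\le b<a$ and $a+b<n$. The points with indices $u,u+b,u+a,u+a+b$ are in cyclic order. Ptolemy's identity and the superadditivity of the geometric mean give
$$\delta_a^2\ge\delta_b^2+\delta_{a-b}\,\delta_{a+b}. \tag{11}$$
In particular, $\delta_1,\dots,\delta_{n-1}$ is log-concave. Since $\delta_a=\delta_{n-a}$, it is nondecreasing for $a\le n/2$.

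Put $b=\lfloor s/2\rfloor$, $q=\lfloor n/b\rfloor$ and $\sigma_j=\sin(\pi j/q)/\sin(\pi/q)$. We claim that
$$\delta_{jb}/\delta_b\ge\sigma_j\qquad(1\le j\le q-1). \tag{12}$$
This holds for $j=1$ and $j=q-1$, where $\sigma_j=1$. Suppose that the least value $\lambda$ of $\delta_{jb}/(\delta_b\sigma_j)$ occurs at another $j$. Then (11) gives $\lambda^2\sigma_j^2\ge1+\lambda^2\sigma_{j-1}\sigma_{j+1}$. Since $\sigma_j^2-\sigma_{j-1}\sigma_{j+1}=1$, we get $\lambda\ge1$, which proves (12).

If $s=2$, then (10) and (12) give
$$\kappa^2\ge\sum_{j=1}^{n-2}\sigma_j^2=\frac n{2\sin^2(\pi/n)}-1 .$$

Now let $2\le s\le n/4$. Take $j=\lfloor q/4\rfloor$, so that $j\ge\lfloor n/(2s)\rfloor\ge n/(3s)$. As $\sin x\ge0.9x$ on $[0,\pi/4]$, we have $\sigma_j\ge0.9j\ge n/(4s)$. For $v\in O$ and $n/4\le k\le3n/4$, it follows that
$$\delta_k/\delta_v\ge\delta_{jb}/\delta_b\ge n/(4s).$$
At least $(n-1)/2-(s-1)\ge n/4$ values of $a$ have $a-v\in[n/4,3n/4]$ for all $v\in O$. Substituting into (10) completes the proof. ∎

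### C. Proof of Theorem 5

By Theorem 3, no $c_i$ vanishes identically, so every $N_i$ is positive definite. Replace $c_i$ by $\Gamma_i^Tc_i$ and $N_i$ by $\Gamma_i^TN_i\Gamma_i$, and absorb $\Delta_i$ into $\Phi_i$. This preserves $\eta$ and the identity $\operatorname{tr}(N_i^{-1}\Sigma_i)=L$. The matrices $N_i$ need no longer be scalar. After this change, the following hold.

- The decoders are exactly the families $D_i+F(x_i)$, where $D$ is one fixed decoder and $F$ is a matrix polynomial of degree less than $s$.
- We have $E_i=E(x_i)$ for a matrix polynomial $E$ of degree less than $p$.
- The map $\Psi$ annihilates $(q(x_i))_i$ for every vector polynomial $q$ of degree at most $s+p-2$. Indeed, these words are spanned by the products of $\mathcal R$ and $\mathcal U$.

For $X\in\mathbb R^{KL\times L}$, put $T_i(X)=\Psi_i(X^T\otimes E_i)$. This is a square matrix of order $KLt$. By (3), every decoder satisfies $\sum_iT_i(D_i)=I$.

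**Claim 1.** We have $\operatorname{rank}T_i(X)\le\ell\operatorname{rank}X$ and $\|T_i(X)\|_*\le\sqrt{L\ell}\,\|X\|_{N_i}$.

*Proof.* The first bound is clear. For the second, let $\Pi$ be the orthogonal projection onto the row space of $E_i$. Then
$$T_i(X)=\big[\Psi_i(N_i^{-1/2}\otimes E_i)\big]\,\big[N_i^{1/2}X^T\otimes\Pi\big].$$
For $y\in\mathbb R^L$, the entries of $\Psi_i(y\otimes E_i)$ are the coefficients of the bilinear form $y^Tc_i$. Their squares therefore add up to $y^T\Sigma_iy$. So the first factor has squared Frobenius norm $\operatorname{tr}(N_i^{-1}\Sigma_i)=L$. The second has squared Frobenius norm at most $\ell\|X\|_{N_i}^2$. The nuclear norm of a product is at most the product of the Frobenius norms. ∎

Let $\mathcal J$ be a family of $m\ge1$ disjoint sets of $s-1$ workers, which we call *clusters*. For a worker $j$ in no cluster, define
$$W_j=\sum_{J\in\mathcal J}W_j^J,\qquad W_j^J=\frac{M_J}{\omega_J(x_j)^2},\qquad M_J=\sum_i\omega_J(x_i)^2N_i .$$
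The next claim uses a matrix-valued form of inverse-distance blending [15], [16]. Its rank bound is the argument behind Kronecker's theorem on Hankel matrices.

**Claim 2.** There are matrices $D'_j$, $j\in[n]$, with the following two properties.

1. The matrix $I-\sum_jT_j(D'_j)$ has rank at most $2msL\ell$.
2. Every worker $j$ in no cluster has $\|D'_j\|_{W_j}^2\le m\eta^2KLt$.

*Proof.* Among the decoders that vanish on $J$, let $D^J$ minimize $\sum_i\|D_i\|^2_{N_i}$. For $j\notin J$, the unique decoder that vanishes on $J+j$ is
$$D_i^J-\frac{\omega_J(x_i)}{\omega_J(x_j)}D_j^J\qquad(i\in[n]).$$
By minimality, the two terms are orthogonal for the quadratic form being minimized. The definition of $\eta$ therefore gives
$$\|D_j^J\|^2_{W_j^J}\le\eta^2KLt. \tag{13}$$

Write $D_i^J=D_i+F_J(x_i)$, and define the matrix polynomials
$$P_J=M_J\prod_{J'\in\mathcal J\setminus\{J\}}\omega_{J'}^2,\qquad P=\sum_JP_J,\qquad F=\sum_JF_JP_J .$$
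The polynomial $P$ has degree $d=2(s-1)(m-1)$ and a positive definite leading coefficient. Since the clusters are disjoint, $P(x)$ is positive definite for all real $x$. Put
$$D'_j=D_j+F(x_j)P(x_j)^{-1}.$$

For property 1, let $\xi\in\mathbb R^{KL}$ and $a\in\mathbb R^t$. The vector polynomial $F^T\xi\otimes Ea$ has degree at most $d+s+p-2$. Divide it by $P\otimes I_\ell$:
$$F^T\xi\otimes Ea=(P\otimes I_\ell)\,q+f,\qquad \deg q\le s+p-2,\quad \deg f<d .$$
Since $\Psi$ annihilates the values of $q$, we get
$$\Big(\sum_jT_j(D'_j)-I\Big)(\xi\otimes a)=\sum_j\Psi_j\big((P(x_j)^{-1}\otimes I_\ell)f(x_j)\big).$$
The right side is a linear function of $f$, and $f$ lies in a space of dimension $dL\ell\le2msL\ell$.

For property 2, a worker $j$ in no cluster has $D'_j=\sum_JD_j^JW_j^JW_j^{-1}$. Hence
$$D'_jW_j^{1/2}=\sum_J\big[D_j^J(W_j^J)^{1/2}\big]\,\big[(W_j^J)^{1/2}W_j^{-1/2}\big].$$
Stacking the second factors gives a matrix with orthonormal columns. So $\|D'_j\|_{W_j}^2\le\sum_J\|D^J_j\|^2_{W_j^J}$, and (13) finishes the proof. ∎

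It remains to choose the clusters so that $W_j$ is much larger than $N_j$, for most workers and in most directions. This must be done for arbitrary points and arbitrary matrices $N_i$.

**Claim 3.** There are absolute constants $c_1\in(0,1/50)$ and $C_1\ge1$ such that the following holds for $2\le s\le c_1n$. Put $\Theta=(c_1n/s)^{2(s-1)}$. There are a family of $m\le n/(50s)$ clusters and subspaces $V_j\subseteq\mathbb R^L$ with $\sum_j\operatorname{codim}V_j\le9nL/50$. Workers in a cluster have $V_j=0$, and all other workers satisfy
$$y^TN_jy\le\frac{C_1}{n\Theta}\,y^TW_jy\qquad(y\in V_j).$$

*Proof.* Set
$$\epsilon=\frac1{50},\qquad g=50\cdot5^{50},\qquad c_1=\frac{\epsilon^2}{24g},\qquad C_1=4g,\qquad b=50s,\qquad h=\Big\lfloor\frac n{gb}\Big\rfloor .$$
Then $h\ge2/\epsilon$ and $hb\ge n/(2g)$. Sort the workers by their points. Form $g$ consecutive *groups*, each made of $h$ consecutive *cells* of $b$ workers. At most $\epsilon n$ workers are left over. The first $s-1$ workers of each cell form a cluster. So $m=gh\le n/(50s)$, and the clusters contain at most $\epsilon n$ workers.

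*Chains.* Identify each group with the interval spanned by its points. A *chain* is a sequence of 50 groups, together with a point $o$ outside all of them, such that
$$|x'-o|\le|x-o|\le2|x-x'| \tag{14}$$
whenever $x$ lies in an earlier group of the sequence and $x'$ in a later one.

Any $5^{50}$ groups contain a chain, by a standard halving argument (compare [17]). Given $f\ge5$ groups, bisect the gap between the leftmost and the rightmost. One open half $H$ contains at least $(f-3)/2\ge f/5$ groups. Select the extreme group that is not adjacent to $H$. Its distance from $H$ equals the length of $H$. Continue with the groups inside $H$. After 50 steps, choose $o$ in the last half. For $x$ and $x'$ as above, both $x'$ and $o$ lie in the half chosen when the group of $x$ was selected. Thus $|x'-o|\le\min(|x-o|,|x-x'|)$, which gives (14).

Remove chains one at a time until fewer than $5^{50}=\epsilon g$ groups remain. The remaining groups contain at most $\epsilon n$ workers.

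*Regular cells.* Fix a chain, and put $\rho_i=|x_i-o|$ for its workers. In each of its groups, number the cells $1,\dots,h$ by increasing $\rho$. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\rho$ on the group. For $1<e<h$, let $[\rho^-,\rho^+]$ be the interval spanned by $\rho$ on the cells $e-1,e,e+1$. Put $\lambda=3/(\epsilon h)$, and call cell $e$ *regular* if
$$\sqrt{\rho^+}-\sqrt{\rho^-}\le\lambda\sqrt{\rho_{\max}}\qquad\text{and}\qquad\frac1{\sqrt{\rho^-}}-\frac1{\sqrt{\rho^+}}\le\frac\lambda{\sqrt{\rho_{\min}}}.$$
Each point lies in at most three of these intervals. Summed over $e$, the left sides are therefore at most $3\sqrt{\rho_{\max}}$ and $3/\sqrt{\rho_{\min}}$. Counting the two end cells, at most $2\epsilon h+2\le3\epsilon h$ cells of the group are not regular.

Call a worker *good* if it lies in a regular cell of a chain and in no cluster. At most $6\epsilon n$ workers are not good, and for them we set $V_j=0$.

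*Comparison between groups.* Let $j$ be a good worker in cell $e$, and let $i$ be any worker in another group of the same chain. We choose a cluster $J$ in the group of $j$ as follows.

- If the group of $i$ is earlier, then $\rho_i\ge\rho_{\max}$, and we take the cluster of cell $e-1$. For $v\in J$, (14) gives $|x_i-x_v|\ge\rho_i/2$. Also
$$|x_j-x_v|=\rho_j-\rho_v\le2\sqrt{\rho_j}\,\big(\sqrt{\rho_j}-\sqrt{\rho_v}\big)\le2\lambda\sqrt{\rho_j\rho_i}.$$
- If the group of $i$ is later, then $\rho_i\le\rho_{\min}$, and we take the cluster of cell $e+1$. For $v\in J$, (14) gives $|x_i-x_v|\ge\rho_v/2$. Also
$$|x_j-x_v|=\rho_v-\rho_j\le2\rho_v\sqrt{\rho_j}\,\Big(\frac1{\sqrt{\rho_j}}-\frac1{\sqrt{\rho_v}}\Big)\le2\lambda\rho_v\sqrt{\rho_j/\rho_i}.$$

In both cases,
$$\frac{|x_i-x_v|}{|x_j-x_v|}\ge\frac1{4\lambda}\sqrt{\frac{\rho_i}{\rho_j}},\qquad\text{where}\quad\frac1{4\lambda}=\frac{\epsilon h}{12}\ge\frac{c_1n}s .$$
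Put $\mu_i=\rho_i^{s-1}$. For each group $G$ of the chain, let $S_G=\sum_{i\in G}\mu_iN_i$, and let $S$ be the sum of these 50 matrices. Squaring the last bound and multiplying over $v\in J$ gives $\omega_J(x_i)^2/\omega_J(x_j)^2\ge\Theta\mu_i/\mu_j$. Summing over $i$, we find that every good $j\in G$ satisfies
$$\mu_jW_j\succeq\Theta\,(S-S_G). \tag{15}$$

*The subspaces.* For $X\succeq0$ and $\gamma>0$, the inequality $y^TXy\le\gamma\,y^TSy$ holds on a subspace of codimension at most $\operatorname{tr}(S^{-1}X)/\gamma$. To see this, count the eigenvalues of $S^{-1/2}XS^{-1/2}$ that exceed $\gamma$.

For good $j\in G$, let $V_j$ be the intersection of the subspaces obtained from $(X,\gamma)=(S_G,1/2)$ and from $(X,\gamma)=(\mu_jN_j,1/(hb))$. By (15), every $y\in V_j$ satisfies
$$\mu_j\,y^TN_jy\le\frac{y^TSy}{hb}\le\frac{2\,y^T(S-S_G)y}{hb}\le\frac{4g\,\mu_j}{n\Theta}\,y^TW_jy .$$
This is the required inequality.

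Within the chain, $\sum_G\operatorname{tr}(S^{-1}S_G)=\sum_j\operatorname{tr}(S^{-1}\mu_jN_j)=L$. Each group has $hb$ workers, so the codimensions at the good workers of the chain add up to at most $3hbL$. This is $3\epsilon L$ times the number of workers in the chain. Adding over all chains, and including the workers that are not good, gives at most $9\epsilon nL$. ∎

*Completion of the proof.* Apply Claim 2 to the clusters of Claim 3. For $j$ in no cluster, let $D''_j$ be obtained by projecting each row of $D'_j$ onto $V_j$, orthogonally for the inner product given by $W_j$. For the other workers, let $D''_j=0$. Then
$$\operatorname{rank}(D'_j-D''_j)\le\operatorname{codim}V_j,\qquad \|D''_j\|_{N_j}^2\le\frac{C_1m\,\eta^2KLt}{n\Theta}.$$

Let $X=\sum_jT_j(D''_j)$. By Claims 1–3, the rank of $I-X$ is at most $(2+9)nL\ell/50=0.22\,nL\ell$. The order of $X$ is $KLt=pKL\ell$. Since $2pK>\tau^*=n-s$ and $s\le n/50$, we have $0.47n\le pK\le n$. Thus $X$ acts as the identity on a subspace of dimension at least $nL\ell/4$. Using Claim 1 again,
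$$\frac{nL\ell}4\le\|X\|_*\le\sqrt{L\ell}\sum_j\|D''_j\|_{N_j}\le nL\ell\,\eta\sqrt{\frac{C_1m}\Theta}.$$
As $m\le n/s$, it follows that
$$\eta\ge\sqrt{\frac{c_1}{16C_1}}\ \Big(\frac{c_1n}s\Big)^{s-3/2}.$$
Since $s-3/2\ge1/2$, the theorem holds with $c=c_1^2/(16C_1)$. ∎
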